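# Classifying the Models Whose Likelihood Has No Spurious Minima Under Truncation and Censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficient algorithms for truncated data mostly rely on the convexity of the negative log-likelihood of an exponential family. Zilberstein, Anagnostides, Kilic, and Sandholm recently showed that truncation can destroy convexity without creating spurious local minima. We determine exactly which analytic models are free of such minima under every truncation design. With two or more parameters, they are the *power families*, known in information geometry as $\alpha$-families. When right censoring is also allowed, only two classes remain: linear families, and one-parameter families whose likelihood ratio is monotone in time. The boundary for truncation is also computational. Projected SGD learns truncated regression over a power family in polynomial time. For every other multiparameter family, in every parametrization, no polynomial-time algorithm exists unless $\mathsf{NP}\subseteq\mathsf{P/poly}$. For Cox regression, every baseline class containing two non-proportional hazards can produce a spurious basin, and learning with an unknown baseline and subject-specific truncation is NP-hard.

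## 1 Introduction

A dataset is *truncated* when an observation's outcome affects whether it is recorded. The standard remedy is to maximize the likelihood conditional on inclusion. This removes the selection bias, but it changes the optimization problem, and local search may no longer find the solution.

The difficulty is acute in survival analysis. Registries merge cohorts with different inclusion rules, patients have their own observation windows, and some event times are censored. Even a textbook model can then mislead an optimizer.

**Example 1** (A spurious Weibull fit). Consider the Weibull model, with unnormalized log-density $(\kappa-1)\log t-\lambda t^\kappa$. Let the true survival function be $2^{-t^2/30}$. One cohort records deaths near years 1 and 16, and another records deaths near years 5 and 10. The true late-to-early density ratios are $2^{-9/2}$ and $2^{-3/2}$.

The exponential law with survival function $2^{-3t/10}$ has the same two ratios. At that law, the gradients of the two log-ratios in $(\kappa,\lambda)$ are approximately $(-6.45,-15)$ and $(-2.42,-5)$, which are independent. By Lemma 3 below, for short enough windows the population loss has a strict suboptimal local minimum near the exponential law. It predicts a median of about 3.3 years in place of 5.5, although the model is correctly specified and identifiable.

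This cannot happen in an exponential family, where the truncated loss is convex in the natural parameters (Daskalakis et al., 2018, 2019; Lee et al., 2023). Convexity is not necessary, however. Zilberstein et al. (2026) proved that the nonconvex loss of truncated and censored Cox regression has a unique stationary point when the baseline hazard is known. They also built a special baseline family for which it has a spurious minimum. These two results raise a general question: *which models keep a benign likelihood however the data are truncated?*

**Our contributions.** We answer this question for all nondegenerate analytic families on Euclidean domains.

A family with $k\ge2$ parameters is benign under truncation if and only if a fixed power of its densities spans a space of dimension $k+1$, with the logarithm as a limiting case (Theorem 1). Besides exponential families, this class contains mixtures of known components and the multivariate Student and Cauchy location–scatter families. A one-parameter family is benign if and only if it has a monotone likelihood ratio.

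With right censoring the class shrinks further (Theorem 2). Apart from families that are linear in the density, the monotonicity used by Zilberstein et al. is the only way to obtain a benign landscape.

We then show that the classification governs all algorithms. Projected SGD learns regression over a power family at a rate independent of the inclusion probabilities (Theorem 3). Over any other multiparameter family, the same task needs only polynomially many samples but is computationally intractable (Theorem 4).

Finally, we treat Cox regression with an arbitrary baseline class, parametric or not. Spurious basins can occur unless the baseline is known up to a constant, even when all subjects share one window (Theorem 5). With subject-specific windows, an unknown baseline makes learning NP-hard (Theorem 6).

## 2 Preliminaries

Let $\Omega\subseteq\mathbb R^m$ and $\Theta\subseteq\mathbb R^k$ be open and connected. A *family* consists of densities $p_\theta(t)=e^{\ell(t,\theta)}$ on $\Omega$, for $\theta\in\Theta$, which need not be normalized. Write $s_\theta=\nabla_\theta\ell(\cdot,\theta)$ for the score. Let $V_\theta$ be the space of functions spanned by $1$ and the coordinates of $s_\theta$. The symbol $\partial_v$ denotes the derivative in $\theta$ in direction $v$.

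**Assumption 1** (Analyticity). The function $\ell$ is real analytic on $\Omega\times\Theta$.

**Assumption 2** (Non-degeneracy). For every $\theta$, $\dim V_\theta=k+1$. For $\theta\ne\theta'$, the ratio $p_\theta/p_{\theta'}$ is not constant.

Both assumptions hold throughout, except in the Cox results of Section 4.2.

**Definition 1** (Cohorts and designs). A *cohort* has a known measurable retention function $\rho:\Omega\to[0,1]$ with compact support and positive integral. Its outcomes $T$ have density proportional to $\rho p_\theta$. When $m=1$, a cohort may also be *right-censored* at a time $c$, so that only $\min(T,c)$ and $\mathbf 1\{T\le c\}$ are recorded. A *design* is a finite list of cohorts with positive weights $w_j$ summing to one. Cohort labels are observed.

Let $P^j_\theta$ be the law of a record from cohort $j$, and let $\theta^*$ be the true parameter. Up to an additive constant, the population negative log-likelihood is
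$$F(\theta)=\sum_j w_j\,\mathrm{KL}\big(P^j_{\theta^*}\,\|\,P^j_\theta\big).$$

**Definition 2** (Benign families). A family is *benign under truncation* if, for every $\theta^*$ and every uncensored design, every local minimizer of $F$ is a global minimizer. It is *benign under truncation and censoring* if this also holds for censored designs.

Our positive results are proved cohort by cohort. They therefore extend to random windows, random independent censoring times, and unbounded windows, whenever one may differentiate under the expectation.

**Definition 3** (Power families). For $\gamma\ne0$, let $\mathcal E_\gamma=\operatorname{span}\{p_\theta^\gamma:\theta\in\Theta\}$. Let $\mathcal E_0$ be the span of $1$ and all functions $\log(p_\theta/p_{\theta'})$. The family is a *power family of index $\gamma$* if $\dim\mathcal E_\gamma\le k+1$. It is *linear* if it is a power family of index $1$.

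Index $0$ gives exponential families. Student laws on $\mathbb R^m$ with $\nu$ degrees of freedom and unknown location and scatter have index $-2/(\nu+m)$, and $\mathcal E_\gamma$ is the space of polynomials of degree at most two.

**Definition 4** (Monotone likelihood ratio). A family with $k=1$ is *MLR* if there is a statistic $S:\Omega\to\mathbb R$ such that $p_{\theta'}/p_\theta$ is a strictly increasing function of $S$ whenever $\theta<\theta'$. It is *MLR in time* if $m=1$ and one can take $S(t)=t$ or $S(t)=-t$.

## 3 Main results

This section develops the classification. All proofs are in Appendix B.

**Proof overview.** The argument has three steps.

1. The population gradient is a covariance between the likelihood ratio and the score. In a power family, an increasing function of the ratio is itself a score, which gives a descent direction (Lemmas 1 and 2).
2. A spurious minimum can be created whenever two parameters agree on $k$ independent log-density ratios (Lemma 3). We call such parameters *twins*.
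3. A multiparameter family without twins is a power family (Lemmas 4 and 5). This is the main step. For two parameters, the absence of twins forces a reflection symmetry on the differential equation satisfied by $\partial_t\ell$, and the symmetry determines the form of that equation. Higher dimensions follow by slicing.

### 3.1 Power families and the population gradient

Let $\psi_\gamma(u)=(u^\gamma-1)/\gamma$ and $\psi_0(u)=\log u$. Each $\psi_\gamma$ is strictly increasing. Our first lemma describes power families through the relation
$$\partial_v^2\ell+\gamma\,(\partial_v\ell)^2\in V_\theta. \tag{1}$$

**Lemma 1.**

- (a) *In a power family of index $\gamma$, we have $\psi_\gamma(p_{\theta^*}/p_\theta)\in V_\theta$ for all $\theta,\theta^*$, and (1) holds for all $(\theta,v)$.*
- (b) *Suppose that the restriction to some nonempty open set $\Omega'\times\Theta'$ is a power family of index $\gamma$, or that (1) holds on a nonempty open set of pairs $(\theta,v)$. Then the whole family is a power family of index $\gamma$.*
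- (c) *In any family and for each $\theta$, the set of $v$ with $(\partial_v\ell)^2\notin V_\theta$ is open and dense. In particular, the index of a power family is unique.*

Part (a) supplies the descent direction in the next lemma.

**Lemma 2.** *In a power family or an MLR family, $\theta^*$ is the only stationary point of $F$ for every uncensored design. In a linear family or a family that is MLR in time, every stationary point is a global minimizer, even for censored designs.*

### 3.2 Twins and rigidity

A *contrast* is a function of the form $g(\theta)=\ell(t,\theta)-\ell(t',\theta)$. When $m=1$, a *censored contrast* is a function of the form
$$g(\theta)=\ell(t,\theta)-\log\big(q'p_\theta(t')+q''p_\theta(t'')\big),\qquad t<t'<t'',\quad q',q''>0 .$$
Distinct parameters $\theta,\theta^*$ are *twins* if there is a vector $G=(g_1,\dots,g_k)$ of contrasts with
$$G(\theta)=G(\theta^*)\quad\text{and}\quad\det DG(\theta)\ne0 .$$
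They are *censored twins* if this holds with contrasts of either kind.

**Lemma 3** (Twins create spurious minima). *Let $\theta,\theta^*$ be twins. There is a design of $k$ cohorts, each retaining a union of two cubes, such that $\theta^*$ is the unique global minimizer of $F$ and some $\theta'\ne\theta^*$ satisfies*
$$\nabla F(\theta')=0\quad\text{and}\quad\nabla^2F(\theta')\succ0. \tag{2}$$
*The point $\theta'$ can be taken arbitrarily close to $\theta$. For censored twins, the same holds with a censored design in which each cohort retains at most three intervals.*

A benign family therefore has no twins. The next two lemmas show how restrictive this is.

**Lemma 4** (Two parameters). *If $m=1$, $k=2$, and there are no twins, then the family is a power family.*

**Lemma 5** (Rigidity). *For any $m$ and any $k\ge2$, a family without twins is a power family.*

### 3.3 Population likelihood landscape

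We can now state the two classifications.

**Theorem 1** (Truncation). *A family with $k\ge2$ is benign under truncation if and only if it is a power family. A family with $k=1$ is benign under truncation if and only if it is MLR.*

*In these cases $\theta^*$ is always the unique stationary point. In every other case, there are a true parameter and an identifiable design of $k$ cohorts for which a suboptimal point satisfies (2).*

**Theorem 2** (Truncation and right censoring). *Let $m=1$. A family is benign under truncation and censoring if and only if it is linear, or has $k=1$ and is MLR in time. In every other case, there are a true parameter and an identifiable design of $k$ cohorts for which a suboptimal point satisfies (2).*

At a fixed covariate value, the Cox model with a known baseline is MLR in time as a function of its linear predictor. This is the case found by Zilberstein et al.

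The Gaussian, log-normal, and gamma families with both parameters unknown have index $0$. They are benign under truncation, but not under truncation and censoring. For the Gaussian, censoring alone also leaves the loss convex after a change of variables (Olsen, 1978), so the spurious minima come from combining the two mechanisms.

### 3.4 Convergence of SGD

By Lemma 1(a), every power family can locally be reparametrized and renormalized into the *natural form*
$$p_\theta(t)=p_0(t)\big(1+\gamma\,\theta^\top Y(t)\big)^{1/\gamma},$$
where $Y$ is the score at a reference parameter. For $\gamma=0$ this reads $p_0e^{\theta^\top Y}$.

We state the guarantee for regression. Let $K\subset\Theta$ be compact and convex. Each uncensored cohort $j$ has a covariate vector $x_j$ in the probability simplex of $\mathbb R^d$, and its outcomes follow the parameter $W^*x_j$. The unknown matrix $W^*\in K^d$ has its $d$ columns in $K$. The loss is
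$$F(W)=\sum_jw_j\,\mathrm{KL}\big(P^j_{W^*x_j}\,\|\,P^j_{Wx_j}\big).$$
The case $d=1$ is estimation without covariates.

> **Algorithm 1** (Projected SGD). Start from any $W_0\in K^d$. For $i=0,\dots,N-1$:
>
> 1. Draw a cohort $j$ and an observation $t$ from it. Set $\theta=W_ix_j$.
> 2. Draw $\tilde t$ from the density proportional to $\rho_jp_\theta$.
> 3. Set $W_{i+1}=\Pi_{K^d}\big(W_i-\eta\,(s_\theta(\tilde t)-s_\theta(t))\,x_j^\top\big)$.
>
> Return $\widehat W$ chosen uniformly from $W_0,\dots,W_{N-1}$.

**Theorem 3** (Finite-time convergence). *Consider a power family in natural form. Let $K$ have diameter $D$, and suppose $\|s_\theta(t)\|\le B$ for all $\theta\in K$ and all retained $t$. Put $M=1+|\gamma|BD$. Then*
$$F(W)\le M\,\langle\nabla F(W),W-W^*\rangle\qquad\text{for all }W\in K^d. \tag{3}$$
*With $\eta=\frac{D}{2B}\sqrt{d/N}$, Algorithm 1 satisfies*
$$\mathbb E\,F(\widehat W)\le 2MBD\sqrt{d/N}.$$

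The bound involves no curvature constant and no inclusion probability. For Student families the score is bounded on all of $\mathbb R^m$, so one value of $B$ serves every window.

Suppose the windows are finite unions of cubes inside a fixed compact set. Then step 2 takes $O(1)$ expected rounds of rejection from the uniform law on the window. Given evaluations of $\ell$ and $s$, the algorithm therefore runs in polynomial time.

## 4 Impossibility results

### 4.1 Hardness outside power families

Spurious minima obstruct local search, but some other algorithm might avoid them. We now rule this out.

An instance of *truncated regression* consists of an accuracy $\varepsilon$, a list of equally weighted cohorts with rational covariates and windows, and sample access to each cohort. A polynomial-time learner returns $W\in K^d$ with $F(W)\le\varepsilon$, with probability at least $2/3$, in time polynomial in the input length and $1/\varepsilon$.

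The task is statistically easy. For windows inside a fixed compact set, the log-likelihood ratios are uniformly bounded and Lipschitz. By Hoeffding's inequality, maximum likelihood over a net succeeds with $O(d\varepsilon^{-2}\log(1/\varepsilon))$ samples.

**Theorem 4** (Computational converse). *Suppose $k\ge2$ and the family is not a power family. There is a closed ball $K\subset\Theta$ for which truncated regression has no polynomial-time learner, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$. This holds even if every window is a union of two cubes inside a fixed compact set.*

Being a power family does not depend on the parametrization, so no choice of link function avoids Theorem 4.

### 4.2 Cox regression with an unknown baseline

Given $x$, the Cox model has density $\lambda h(t)e^{-\lambda H(t)}$, where $\lambda=e^{x^\top\theta}$ and $H(t)=\int_0^th$. Let $\mathcal H$ be any class of positive continuous baselines on $(0,\infty)$ with finite $H$. Write $F(\theta,h)$ for the population loss, normalized to vanish at the truth, and let
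$$\widehat F(\theta)=\inf_{h\in\mathcal H}F(\theta,h).$$

**Theorem 5** (Every unknown baseline shape creates a trap). *Suppose $\mathcal H$ contains two non-proportional hazards. There is a correctly specified Cox model with two covariates, no censoring, and one common window of two intervals, with the following properties. The coefficient $\theta^*$ is identifiable, and there is a closed disc $\mathbb D\not\ni\theta^*$ such that*
$$0=\widehat F(\theta^*)<\inf_{\mathbb D}\widehat F<\inf_{\partial\mathbb D}\widehat F .$$

Thus a continuous descent path in $(\theta,h)$ that starts in the disc, below the boundary level, never leaves the disc. The theorem covers Weibull, Gompertz, spline, and unrestricted baselines.

Its hypothesis is sharp. If $\mathcal H=\{ch_0:c>0\}$, then $\log c$ is an intercept. The known-baseline theorem of Zilberstein et al. then gives a unique stationary point whenever the covariates have nonsingular covariance.

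**Theorem 6** (Hardness of an unknown baseline). *Let $\mathcal H$ consist of all $1$-Lipschitz baselines with values in $[1,2]$, and let $\theta^*\in[0,1]^d$. Suppose each cohort has a known covariate vector and a known window of two intervals. Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time learner returns $\theta\in[0,1]^d$ with $\widehat F(\theta)\le\varepsilon$.*

## 5 Conclusions

We classified the analytic families whose likelihood is benign under every truncation design, with and without right censoring. For multiparameter families under truncation, the same class separates tractable from intractable regression. For Cox regression, a landscape guarantee that covers all designs requires a baseline known up to scale.

Our negative results use narrow windows, and the inclusion probabilities in Theorems 4 and 6 are exponentially small. They exclude guarantees that are uniform over truncation, like Theorem 3. They do not exclude running times polynomial in the inverse inclusion probability. Apart from Theorem 5, they also let the window vary between cohorts. We have not classified the families that are benign under a single common window.

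## A Additional related work

The closest work is Zilberstein et al. (2026). The MLR part of Lemma 2 is their covariance argument, stated for the families of Karlin and Rubin (1956). For unknown baselines, they give a spurious minimum in one constructed family, and a flat region of the profiled loss for a broad smooth class. Theorem 5 gives a strict barrier for every class that is not contained in a scale family. Ilyas et al. (2020) earlier analyzed first-order methods for truncated probit and logistic regression. Rennert and Xie (2022) study the Cox likelihood conditional on subject-specific windows and obtain local convergence of EM.

Algorithm 1 follows the template of Daskalakis et al. (2018). Inequality (3) is the weak quasi-convexity of Hardt et al. (2018), and the passage from it to a rate is standard. Recent algorithms for *unknown* truncation sets concern Gaussian or exponential-family models (Lee et al., 2024; Kouridakis et al., 2026; Vári-Kakas and Wiedmer, 2026).

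Earlier lower bounds rely on complicated observation mechanisms: an unknown high-dimensional set (Diakonikolas et al., 2024), or a nonconvex high-dimensional partition (Fotakis et al., 2021). As in the latter work, our reductions simulate samples without knowing the solution. Our windows are known and simple, and the hardness comes from the model.

Power families are the $\alpha$-families of Amari and Nagaoka (2000), with $\gamma=(1-\alpha)/2$. They also appear as $q$-exponential or $\lambda$-exponential families (Wong and Zhang, 2022; Guilmeau et al., 2023). Relation (1) is their classical description as autoparallel submanifolds. The substitution that ends the proof of Lemma 4 is the classical linearization of a second-order Riccati equation. We know of no earlier characterization of these families by likelihood landscapes or by computational tractability.

## B Omitted proofs

We repeatedly use that a nonzero analytic function on a connected open set vanishes only on a null set.

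### Proof of Lemma 1

(a) Let $\gamma\ne0$ and $f_\theta=p_\theta^\gamma$. The finite-dimensional space $\mathcal E_\gamma$ contains all $\theta$-derivatives of $f_\theta$. Hence $f_\theta V_\theta\subseteq\mathcal E_\gamma$, and the dimensions force equality. Therefore $V_\theta$ contains both $f_{\theta^*}/f_\theta$ and
$$\frac{\partial_v^2f_\theta}{\gamma f_\theta}=\partial_v^2\ell+\gamma(\partial_v\ell)^2 .$$
For $\gamma=0$, the same argument gives $V_\theta=\mathcal E_0$, and both claims follow.

(b) The bound $\dim\mathcal E_\gamma\le k+1$ says that every determinant formed by evaluating $k+2$ generators at $k+2$ points vanishes. These determinants are analytic in the points and parameters. Vanishing on an open set therefore suffices, which proves the first claim.

Now let (1) hold for $\theta$ in a ball $U$ and $v$ in an open set. The expression is quadratic in $v$, so $\partial_i\partial_j\ell+\gamma\,\partial_i\ell\,\partial_j\ell\in V_\theta$ on $U$ for all $i,j$. Its coefficients in the basis $(1,s_\theta)$ are smooth in $\theta$ by Cramer's rule.

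Consider the frame $(f_\theta,\partial_1f_\theta,\dots,\partial_kf_\theta)$ if $\gamma\neq0$, and $(1,s_\theta)$ if $\gamma=0$. Along any segment in $U$, it solves a linear differential equation whose coefficients do not depend on $t$. Its span is therefore constant on $U$. For parameters in $U$, this span contains every $f_\theta$ when $\gamma\ne0$, and every $\log(p_\theta/p_{\theta'})$ when $\gamma=0$. The first claim now applies.

(c) The map $v\mapsto(\partial_v\ell)^2\bmod V_\theta$ is quadratic. It suffices to show that it is not identically zero. If it were, $V_\theta$ would be closed under products. But $V_\theta$ contains a nonconstant continuous function on a connected set, and the powers of such a function are linearly independent. Uniqueness of the index follows from (1). ∎

### Proof of Lemma 2

Fix a cohort with loss $F_j$, fix $\theta\ne\theta^*$, and put $r=p_{\theta^*}/p_\theta$. Take expectations under the density proportional to $\rho_j p_\theta$. A bar denotes conditional expectation given the record, so $\bar r=r$ without censoring.

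The score of a record is $\bar s_\theta-\mathbb Es_\theta$. The true law of a record has density $\bar r/\mathbb Er$ with respect to $P^j_\theta$. Hence
$$-\partial_vF_j(\theta)=\frac{\operatorname{Cov}(\bar r,\,v^\top\bar s_\theta)}{\mathbb Er}. \tag{4}$$

In a power family, Lemma 1(a) gives a vector $v$, the same for all cohorts, with $v^\top s_\theta=\psi_\gamma(r)+\text{const}$. Without censoring, (4) is positive, because $\psi_\gamma$ is strictly increasing and $r$ is not almost surely constant. With censoring and $\gamma=1$, (4) equals $\operatorname{Var}(\bar r)/\mathbb Er$. This is nonnegative and vanishes only if $F_j(\theta)=0$.

In an MLR family, take $v=\operatorname{sign}(\theta^*-\theta)$. Then $r$ and $vs_\theta$ are monotone functions of $S$ in the same direction, so
$$(r(t)-r(t'))\,(vs_\theta(t)-vs_\theta(t'))\ge0 .$$
The left side is a product of nonzero analytic functions, so it is positive almost everywhere. Without censoring, (4) is therefore positive.

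If the family is MLR in time, then $r$ and $vs_\theta$ are monotone, analytic, and nonconstant, hence strictly monotone in $t$. Replacing their values beyond $c$ by tail means preserves their strict common ordering between distinct records. So (4) is positive unless the record is almost surely constant, in which case $F_j\equiv0$.

Summing over cohorts proves the lemma. ∎

### Proof of Lemma 3

For an ordinary contrast $g_j$, let cohort $j$ retain the cubes of side $\delta$ centered at its two points. For a censored contrast, retain intervals of length $\delta$ centered at $t,t',t''$, with probabilities proportional to $1,q',q''$, and censor at $(t+t')/2$. Give the cohorts equal weights.

Each cohort's loss is a smooth function of finitely many averages, over these cubes, of functions analytic in $(t,\theta)$. As $\delta\to0$, the averages and their $\theta$-derivatives converge locally uniformly to the values at the centers. Thus $F$ converges in $C^2$ on compact sets to
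$$F_0(\vartheta)=\frac1k\sum_{j=1}^k\mathrm{KL}\Big(\mathrm{Ber}\big(\sigma(g_j(\theta^*))\big)\,\Big\|\,\mathrm{Ber}\big(\sigma(g_j(\vartheta))\big)\Big),$$
where $\sigma$ is the logistic function. At the twin $\theta$, both $F_0$ and its gradient vanish, and
$$\nabla^2F_0(\theta)=\frac1k\sum_j\sigma'(g_j(\theta))\,\nabla g_j(\theta)\nabla g_j(\theta)^\top\succ0 .$$

Choose a small closed ball around $\theta$ that excludes $\theta^*$ and on which $\nabla^2F_0\succ0$. For small $\delta$, we have $\nabla^2F\succ0$ on the ball, and $F$ is smaller at the center than anywhere on the boundary. The minimizer of $F$ over the ball satisfies (2).

Finally, if $F(\vartheta)=0$, then $p_\vartheta/p_{\theta^*}$ is constant on an uncensored cube. It is then constant on $\Omega$, so $\vartheta=\theta^*$. ∎

### Proof of Lemma 4

Primes denote derivatives in time. Put $z=\ell'$. The two coordinates of $s_\theta'$ are linearly independent analytic functions, so their Wronskian is nonzero somewhere. Near such a point, $(t,\theta)\mapsto(t,z,z')$ is an analytic diffeomorphism onto an open box. There the members of the family are the solutions of an analytic equation
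$$z''=\Phi(t,z,z'). \tag{5}$$

We use two changes of variables. A *shift* subtracts a fixed function of $t$ from $\ell$, so that $\tilde z=z-\mu(t)$. A *time change* $t=\varphi(\tau)$ replaces $\ell$ by $\ell\circ\varphi$, so that
$$\tilde z=\varphi'z,\qquad \tilde z'=\varphi''z+\varphi'^2z',\qquad \tilde z''=\varphi'''z+3\varphi'\varphi''z'+\varphi'^3z''. \tag{6}$$

**Step 1: a reflection symmetry.** Fix any point $(t_1,z_1,\xi_1)$ of the box. For small $\xi$, let $\theta(\xi)$ be the parameter with $z(t_1)=z_1$ and $z'(t_1)=\xi_1+\xi$. Write $s=s_{\theta(0)}$, $v=\frac{d\theta}{d\xi}(0)$, and $u=v^\top s$. Then $u'(t_1)=0$ and $u''(t_1)=1$. Choose an analytic coordinate $\tau$ near $t_1$ with $u-u(t_1)=\tau^2/2$ and $\varphi'(0)=1$.

We claim that $L_\xi=\ell(\cdot,\theta(\xi))-\ell(\cdot,\theta(0))$ is even in $\tau$ near $0$.

For $\xi\ne0$, the function $L_\xi$ has a nondegenerate critical point at $t_1$. So each nearby $t\neq t_1$ has a partner $\iota(t)$ on the other side of $t_1$ with $L_\xi(\iota(t))=L_\xi(t)$. The contrast between $t$ and $\iota(t)$ then takes the same value at $\theta(0)$ and at $\theta(\xi)$.

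Since these parameters are not twins, the gradients $s(t)-s(\iota(t))$ are pairwise linearly dependent. After division by $t-\iota(t)$, they converge to $s'(t_1)\ne0$ as $t\to t_1$. Hence all of them are multiples of $s'(t_1)$, which is orthogonal to $v$. This gives $u(\iota(t))=u(t)$, so $\iota$ is the reflection $\tau\mapsto-\tau$. The claim follows.

Shift by $\ell(\cdot,\theta(0))$ and pass to the time $\tau$. We call the result the *adapted variables*. In these variables, $z\equiv0$ solves (5), and every solution with $z(0)=0$ and small slope $z'(0)=\xi$ is odd:
$$z=\xi\tau+c(\xi)\tau^3+O(\tau^5).$$
So the coefficients of $\tau^0$, $\tau^2$, and $\tau^4$ in $\Phi(\tau,z,z')$ vanish for all small $\xi$. We use them in turn.

**Step 2: order $\tau^0$.** In adapted variables, $\Phi(0,0,\xi)=0$. By (6), the original $\Phi(t_1,z_1,\cdot)$ is affine near $\xi_1$. The point was arbitrary, so throughout the box
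$$\Phi=a(t,z)\,z'+b(t,z).$$
This form is preserved by both changes of variables. A shift gives $\tilde a=a$ and $\tilde b=b+a\mu'-\mu''$. With $\kappa=\varphi''/\varphi'$, a time change gives
$$\tilde a=\varphi'a+3\kappa,\qquad \tilde b=\varphi'^3b-\kappa\varphi'a\,\tilde z+\big(\varphi'''/\varphi'-3\kappa^2\big)\tilde z. \tag{7}$$
Thus $a_z$ is invariant, and $a_{zz}$ changes by a nonzero factor.

**Step 3: order $\tau^2$.** In adapted variables, $b(\tau,0)=0$ and $a(0,0)=0$. With derivatives evaluated at the origin, the coefficient of $\tau^2$ in $az'+b$ is
$$\tfrac12a_{zz}\,\xi^3+\big(a_{\tau z}+\tfrac12b_{zz}\big)\xi^2+\big(\tfrac12a_{\tau\tau}+b_{\tau z}\big)\xi .$$
The cubic term gives $a_{zz}=0$ at the chosen point, hence throughout the box. Now define
$$I=b_{zz}+2a_{tz}+\tfrac23\,a\,a_z .$$
Since $a_{zz}\equiv0$, a shift leaves $I$ unchanged. By (7), a time change sends its three terms to
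$$\varphi'b_{zz}-2\kappa a_z,\qquad 2\varphi'a_{tz},\qquad \tfrac23\varphi'aa_z+2\kappa a_z,$$
so it multiplies $I$ by $\varphi'$. The quadratic term above, together with $a(0,0)=0$, shows that $I$ vanishes at the chosen point. Hence $I\equiv0$.

Write $a=\alpha(t)-3\gamma(t)z$ and integrate $I=0$ twice in $z$. In the original variables and in all adapted variables, the equation has the form
$$z''=(\alpha-3\gamma z)z'+\beta_0+\beta_1z+(3\gamma'+\alpha\gamma)z^2-\gamma^2z^3, \tag{8}$$
with coefficients depending only on time. The value of $\gamma=-a_z/3$ is invariant.

**Step 4: order $\tau^4$.** In adapted variables, $\alpha(0)=0$ and $\beta_0\equiv0$. Comparing coefficients of $\tau$ in (8) gives
$$c(\xi)=-\tfrac12\gamma(0)\xi^2+\tfrac16\big(\alpha'(0)+\beta_1(0)\big)\xi .$$
We also have
$$zz'=\xi^2\tau+4\xi c\,\tau^3+O(\tau^5),\qquad z^2=\xi^2\tau^2+2\xi c\,\tau^4+O(\tau^6),\qquad z^3=\xi^3\tau^3+O(\tau^5).$$

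The coefficient of $\tau^4$ on the right of (8) is therefore a polynomial in $\xi$. The terms $\alpha z'$ and $\beta_1z$ contribute degree at most two, because $\alpha(0)=0$. The remaining terms contribute as follows, with $\gamma$ and $\gamma'$ evaluated at $0$.

| Term | Coefficient of $\xi^3\tau^4$ |
|---|---|
| $-3\gamma zz'$ | $6\gamma\gamma'$ |
| $(3\gamma'+\alpha\gamma)z^2$ | $-3\gamma\gamma'$ |
| $-\gamma^2z^3$ | $-2\gamma\gamma'$ |

Their sum is $\gamma\gamma'$, and it must vanish. The point was arbitrary, so $(\gamma^2)'\equiv0$ and $\gamma$ is constant.

**Step 5: linearization.** If $\gamma\ne0$, put $f=e^{\gamma\ell}$. Then
$$f'=\gamma zf,\qquad f''=\gamma(z'+\gamma z^2)f,\qquad f'''=\gamma(z''+3\gamma zz'+\gamma^2z^3)f .$$
Equation (8) becomes $f'''=\alpha f''+\beta_1f'+\gamma\beta_0f$. If $\gamma=0$, then $1$ and all log-density ratios solve $f'''=\alpha f''+\beta_1f'$.

In both cases the generators of $\mathcal E_\gamma$ locally lie in a three-dimensional solution space. Lemma 1(b) completes the proof. ∎

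### Proof of Lemma 5

We use two observations about subfamilies.

- **Slices inherit the absence of twins.** Suppose $j<k$ contrasts have independent gradients at a point. Their local level set indexes a family with $k-j$ parameters that satisfies Assumptions 1 and 2. Twins in it become twins in the full family when the $j$ contrasts are appended. The same holds for censored twins.
- **Relation (1) passes from slices to the full family.** If a submanifold $\Sigma$ indexes a power family of index $\gamma$, then (1) holds on its tangent bundle $T\Sigma$. Indeed, the second derivative of $\ell$ along a curve with velocity $v$ differs from $\partial_v^2\ell$ by an element of $V_\theta$.

**Step 1: many slices when $m=1$.** Fix $\theta_0$ and put $e(t)=(1,s_{\theta_0}(t))$. These vectors span $\mathbb R^{k+1}$. For $i=1,\dots,k$, define
$$\Delta_i(t_1,\dots,t_k)=\det\big[e'(t_i),e(t_1),\dots,e(t_k)\big].$$
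Each $\Delta_i$ is not identically zero: choose $t_i$ with $e'(t_i)\ne0$, and complete $e'(t_i),e(t_i)$ to a basis. By analyticity, some tuple makes all $\Delta_i$ nonzero.

For that tuple, the function $t\mapsto\det[e(t),e(t_1),\dots,e(t_k)]$ has the form $v_0^\top s_{\theta_0}+\text{const}$ and has simple zeros at the $t_i$. By the implicit function theorem, for every $(\theta,v)$ near $(\theta_0,v_0)$ there are points $t_1,\dots,t_k$ such that
$$\text{the vectors } s_\theta(t_i)-s_\theta(t_k),\ i<k,\text{ form a basis of }v^\perp. \tag{9}$$

Linear independence of finitely many functions is witnessed at finitely many points, so it is an open condition in $(\theta,v)$. By Lemma 1(c), there is a nonempty connected open set $\mathcal N$ of pairs $(\theta,v)$ that satisfy both (9) and $(\partial_v\ell)^2\notin V_\theta$.

**Step 2: all slices have the same index.** Fix $(\theta,v)\in\mathcal N$ and its points from (9). Let $g_j=\ell(t_j,\cdot)-\ell(t_k,\cdot)$ for $j<k$. For $i<k$, let $\Sigma_i$ be the local surface through $\theta$ on which all $g_j$ with $j\ne i$ are constant. By (9), each plane $T_\theta\Sigma_i$ contains $v$, and together these planes span $\mathbb R^k$.

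By Lemma 4, each $\Sigma_i$ indexes a power family. So (1) holds at $(\theta,v)$ for some number $\gamma(\theta,v)$. Since $(\partial_v\ell)^2\notin V_\theta$, this number is unique, and Cramer's rule shows that it is smooth on $\mathcal N$. By uniqueness, it is constant on $T\Sigma_i\cap\mathcal N$.

Varying $v$ within each plane $T_\theta\Sigma_i$ shows that $\nabla_v\gamma=0$ at $(\theta,v)$. Differentiating along curves in $T\Sigma_i$ then shows that $\nabla_\theta\gamma$ is orthogonal to each plane, so it also vanishes. Hence $\gamma$ is constant on $\mathcal N$. Lemma 1(b) proves the case $m=1$.

**Step 3: general $m$.** Fix $\theta_0$ and $v$ with $(\partial_v\ell)^2\notin V_{\theta_0}$. Choose a finite set $A\subset\Omega$ on which $1$, the coordinates of $s_{\theta_0}$, and $(\partial_v\ell)^2$ are linearly independent. By continuity and the inverse function theorem, the restrictions to $A$ satisfy Assumption 2 on a ball $U$ around $\theta_0$.

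Any finite set $A'$ with $A\subseteq A'\subset\Omega$ lies on an analytic curve in $\Omega$. To see this, approximate a continuous path through $A'$ by a polynomial path, and correct it by Lagrange interpolation.

Pull the family indexed by $U$ back to this curve. It has no twins, so it is a power family. Its index $\gamma$ is determined by (1) at $(\theta_0,v)$ on $A$, and so does not depend on $A'$. Thus, for parameters in $U$, the generators of $\mathcal E_\gamma$ have rank at most $k+1$ on every finite subset of $\Omega$. Lemma 1(b) finishes the proof. ∎

### Proof of Theorem 1

Lemma 2 gives the positive statements. By Lemma 3, it remains to show that a family without twins is of the stated kind. For $k\ge2$ this is Lemma 5.

Let $k=1$, and suppose a contrast $g$ is neither constant nor injective. Then it attains a whole interval of values at least twice. It has only countably many critical values, so there are twins. Hence every contrast is constant or strictly monotone.

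Fix $\theta_0<\theta_1$ and put $S=p_{\theta_1}/p_{\theta_0}$. For $g=\ell(t,\cdot)-\ell(t',\cdot)$ and any $\theta<\theta'$, the sign of $g(\theta')-g(\theta)$ equals the sign of $S(t)-S(t')$. This is the MLR property. ∎

### Proof of Theorem 2

By Lemmas 2 and 3, it suffices to classify the families without censored twins.

Let $k=1$. As in the previous proof, every ordinary or censored contrast is constant or injective, and the family is MLR with statistic $S=p_{\theta_1}/p_{\theta_0}$. If $S$ is strictly monotone, the family is MLR in time.

Otherwise, the nonconstant analytic function $S$ has a strict local extremum $t'$. Fix $t''>t'$ nearby. For all $t$ in an open interval just left of $t'$, the value $S(t)$ lies strictly between $S(t')$ and $S(t'')$. For each such $t$, choose $q',q''>0$ with
$$\frac{q'p_{\theta_1}(t')+q''p_{\theta_1}(t'')}{q'p_{\theta_0}(t')+q''p_{\theta_0}(t'')}=S(t).$$
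The corresponding censored contrast agrees at $\theta_0$ and $\theta_1$, so it is constant. After rescaling the weights,
$$p_\theta(t)=q'(t)\,p_\theta(t')+q''(t)\,p_\theta(t'')\qquad\text{for all }\theta .$$
On this interval the densities span at most two dimensions. By Lemma 1(b), the family is linear.

Let $k\ge2$. By Lemma 5, the family is a power family of some index $\gamma$. Take $(\theta,v)\in\mathcal N$ as in the proof of that lemma. Consider the curve through $\theta$ on which $g_1,\dots,g_{k-1}$ are constant. It has tangent $v$ and no censored twins.

Its score $v^\top s_\theta$ takes the same value at $t_1\ne t_k$. The score of a family that is MLR in time is strictly monotone, so this curve must index a linear family. Thus (1) holds at $(\theta,v)$ with index $1$. Since $(\partial_v\ell)^2\notin V_\theta$, we conclude that $\gamma=1$. ∎

### Proof of Theorem 3

Fix a cohort, and put $\theta=Wx_j$ and $\theta^*=W^*x_j$. Both lie in $K$. Use the notation of (4), and let $R=r/\mathbb Er$. In natural form, $s_\theta=Y/(1+\gamma\theta^\top Y)$. Therefore
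$$(\theta^*-\theta)^\top s_\theta=\psi_\gamma(r),\qquad r^{-\gamma}=1+\gamma(\theta-\theta^*)^\top s_{\theta^*}\le M .$$

The set $\{u>0:u^\gamma\ge1/M\}$ is an interval. It contains all retained values of $r$, and hence contains $\mathbb Er$. By (4),
$$\langle\nabla F_j(\theta),\theta-\theta^*\rangle=\mathbb E\Big[(R-1)\int_{\mathbb Er}^{r}u^\gamma\,\frac{du}u\Big]\ge\frac{\mathbb E[(R-1)\log R]}{M}\ge\frac{\mathbb E[R\log R]}{M}=\frac{F_j(\theta)}M .$$
The second inequality uses $\mathbb E\log R\le0$. Averaging over cohorts gives (3).

The stochastic gradient in Algorithm 1 is unbiased and has Frobenius norm at most $2B$. Projection is nonexpansive, so
$$\mathbb E\|W_{i+1}-W^*\|^2\le\mathbb E\|W_i-W^*\|^2-\frac{2\eta}M\,\mathbb EF(W_i)+4\eta^2B^2 .$$
Sum over $i$ and use $\|W_0-W^*\|^2\le dD^2$. This gives
$$\mathbb EF(\widehat W)\le M\Big(\frac{dD^2}{2\eta N}+2\eta B^2\Big)=2MBD\sqrt{d/N}. \qquad∎$$

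### Proof of Theorem 4

We reduce from positive 1-in-3 SAT. Given triples of Boolean variables, the task is to decide whether some assignment makes exactly one variable true in every triple. This problem is NP-complete (Schaefer, 1978; Garey and Johnson, 1979, problem LO4).

**Constants depending only on the family.** By Lemmas 1(b) and 5, every ball in $\Theta$ contains twins. Take twins in a ball whose concentric tenfold enlargement lies in $\Theta$. Let $G$ be their vector of contrasts, with $DG$ invertible at the twin $\theta^0$.

The point $\theta^0$ is isolated in $Z=\{\theta:G(\theta)=G(\theta^0)\}$. Let $\theta^1$ be a nearest other point of $Z$. The closed ball with diameter $[\theta^0,\theta^1]$ meets $Z$ only at these two points. Put $\zeta=\|\theta^1-\theta^0\|/20$. Enlarge this ball slightly to a rational ball $K$, so that every point of $Z\cap K$ is at distance less than $\zeta$ from $\{\theta^0,\theta^1\}$.

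Let $\bar\theta=(2\theta^0+\theta^1)/3$. By Assumption 2 and compactness, some finite vector $G'$ of contrasts separates $\bar\theta$ from every point of $K$ at distance at least $\zeta$ from it. By compactness again, there is $\kappa>0$ such that, for $\theta\in K$,
$$\begin{aligned}\|G(\theta)-G(\theta^0)\|_\infty\le\kappa&\ \Longrightarrow\ \operatorname{dist}(\theta,\{\theta^0,\theta^1\})<\zeta,\\ \|G'(\theta)-G'(\bar\theta)\|_\infty\le\kappa&\ \Longrightarrow\ \|\theta-\bar\theta\|<\zeta.\end{aligned} \tag{10}$$

**The instance.** Consider a formula with $d$ variables and sufficiently large length $L$. Set $\delta=2^{-L}$. The window of a contrast is a union of two rational cubes of side $\delta$ containing its two points.

- For each variable $i$ and each $g\in G$, create a cohort with covariate $e_i$, the window of $g$, and *target* $g(\theta^0)$.
- For each triple $\{i,j,l\}$ and each $g\in G'$, create a cohort with covariate $(e_i+e_j+e_l)/3$, the window of $g$, and target $g(\bar\theta)$.

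There are $J=O(L)$ cohorts. The *reference law* of a cohort chooses between its two cubes with log-odds equal to the target, and then draws a uniform point in the chosen cube. It does not depend on any assignment.

**Simulation.** Suppose $y\in\{0,1\}^d$ satisfies the formula. Let $W^*$ have columns $\theta^{y_i}$. Every cohort's contrast then equals its target. Since $\ell$ is Lipschitz on compact sets, each true law is within $O(\delta)$ of its reference law in total variation.

Run the learner on reference samples with $\varepsilon=\varepsilon_0/J$, where $\varepsilon_0$ is a small constant, and stop it at its time bound. It reads $\operatorname{poly}(L)$ samples. If the formula is satisfiable, it therefore returns $W$ with $F(W)\le\varepsilon$ with probability at least $2/3-o(1)$.

**Decoding.** Each cohort then has loss at most $\varepsilon_0$. The probabilities of the two cubes are bounded away from $0$ and $1$, uniformly over $K$. By Pinsker's inequality, each fitted contrast is within $O(\sqrt{\varepsilon_0}+\delta)\le\kappa$ of its target.

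By (10), column $i$ of $W$ is within $\zeta$ of $\theta^{\hat y_i}$ for some $\hat y_i\in\{0,1\}$. The average of the three columns of any triple is within $\zeta$ of $\bar\theta$. Hence
$$\tfrac13\,|\hat y_i+\hat y_j+\hat y_l-1|\cdot\|\theta^1-\theta^0\|\le2\zeta ,$$
which forces $\hat y_i+\hat y_j+\hat y_l=1$. We accept only after checking that $\hat y$ satisfies the formula, so unsatisfiable formulas are always rejected.

The reduction uses finitely many real constants, each to $O(L)$ bits, which we supply as advice. Randomized polynomial time with polynomial advice is contained in $\mathsf{P/poly}$. ∎

### A two-solution lemma for the Cox model

For fixed times $t_0<t_1$, put
$$a(h)=\log\frac{h(t_1)}{h(t_0)},\qquad b(h)=H(t_1)-H(t_0)>0.$$
The log-ratio of the Cox density at $t_1$ to that at $t_0$ is $a(h)-b(h)e^{x^\top\theta}$.

**Lemma 6.** *Let $b^*,b'>0$ and $c=a'-a^*>0$. For $u=1,2,3,4$, put*
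$$x_u=\Big(\log\frac u{b^*},\ \log\frac{u+c}{b'}\Big).$$
*The four equations $a-be^{x_u^\top\theta}=a^*-u$ have exactly two real solutions $(\theta,a,b)$, namely $(e_1,a^*,b^*)$ and $(e_2,a',b')$.*

*Proof.* Substitution shows that both are solutions. For any solution, put $w=a-a^*$. The equations read
$$C\,u^{\theta_1}(u+c)^{\theta_2}=u+w,\qquad u=1,2,3,4,$$
for a constant $C$, which must be nonzero. Thus $u+w$ has constant sign on $[1,4]$. Take logarithms of absolute values and apply Rolle's theorem. The function
$$\frac{\theta_1}u+\frac{\theta_2}{u+c}-\frac1{u+w}$$
has three zeros. Its numerator has degree at most two, so it vanishes identically. Comparing poles gives $(w,\theta)=(0,e_1)$ or $(c,e_2)$, and $b$ is then determined. ∎

### Proof of Theorem 5

**Construction.** Let $h^*,h'\in\mathcal H$ be non-proportional. Choose $0<t_0<t_1$ with $a(h^*)\ne a(h')$, and name the two hazards so that $a(h')>a(h^*)$. Take $x_1,\dots,x_4$ from Lemma 6 with the values of $a$ and $b$ for these hazards. Let $x_5$ have the first coordinate of $x_1$ and the second coordinate of $x_2$.

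The true model is $(\theta^*,h^*)$ with $\theta^*=e_1$. The window is $[t_0,t_0+\delta]\cup[t_1,t_1+\delta]$. Let $F_u$ be the loss at $x_u$. At $x_5$, the log-density ratio is $a^*-1$ under the truth and $a^*-2$ under $(e_2,h')$. Let $\mathbb D$ be a closed disc around $e_2$ that excludes $e_1$ and on which $\theta^\top(x_2-x_1)>0$.

**Identifiability.** Suppose $(\theta,h)$ gives the true laws. Write $\lambda_u=e^{x_u^\top\theta}$ and $\lambda^*_u=e^{x_u^\top\theta^*}$. On the first interval, differentiate the log-ratio of the densities at $x_2$ and $x_1$. This gives
$$(\lambda_2-\lambda_1)h=(\lambda_2^*-\lambda_1^*)h^*\neq0 .$$
So $h=Ch^*$ there, and equality of the densities gives $C\lambda_u=\lambda_u^*$ for all $u$. The points $x_1,x_2,x_5$ are affinely independent, so $\theta=\theta^*$.

**Limits of good fits.** Let $\mathcal U$ be $\{1,\dots,4\}$ or $\{1,\dots,5\}$. Suppose $\delta_n\to0$, $\theta_n\to\theta\in\mathbb D$, $h_n\in\mathcal H$, and $F_u(\theta_n,h_n)\to0$ for every $u\in\mathcal U$. We claim that there are real $a,b$ with
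$$a-be^{x_u^\top\theta}=a^*-b^*e^{x_u^\top\theta^*}\qquad\text{for all }u\in\mathcal U. \tag{11}$$

Each true law gives both intervals probability bounded away from zero, and is asymptotically uniform on each. By Pinsker's inequality, the fitted laws at $x_1$ and $x_2$, conditioned on either interval, approach each other in total variation.

Transform interval $i\in\{0,1\}$ by $t\mapsto H_n(t)-H_n(t_i)$. These two laws become exponential laws truncated to $[0,\mu_{i,n}]$, where $\mu_{i,n}=H_n(t_i+\delta_n)-H_n(t_i)$. Their rates converge to distinct positive limits. If a subsequence of $\mu_{i,n}$ had a limit in $(0,\infty]$, the two laws would converge to distinct laws. Hence $\mu_{i,n}\to0$.

The fitted log-odds of the second interval against the first, at rate $\lambda$, is therefore
$$-\lambda b(h_n)+\log\frac{1-e^{-\lambda\mu_{1,n}}}{1-e^{-\lambda\mu_{0,n}}}=a_n-\lambda b(h_n)+o(1),\qquad a_n=\log\frac{\mu_{1,n}}{\mu_{0,n}} .$$
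For $u\in\mathcal U$, these log-odds converge to the right side of (11). The cases $u=1,2$ force $(a_n,b(h_n))$ to converge, which proves the claim.

**The barrier.** By Lemma 6, the four equations in (11) have no solution with $\theta\in\partial\mathbb D$. By the choice of $x_5$, the five equations have no solution with $\theta\in\mathbb D$. The claim and compactness of $\mathbb D$ give $\kappa>0$ such that, for all small $\delta$,
$$\sum_{u\le4}F_u\ge\kappa\ \text{ on }\partial\mathbb D\times\mathcal H,\qquad \sum_{u\le5}F_u\ge\kappa\ \text{ on }\mathbb D\times\mathcal H .$$

In the sampled population, give $x_5$ weight $w\le1/5$ and each other point weight $(1-w)/4$. Then $\widehat F\ge\kappa/5$ on $\partial\mathbb D$, and $\widehat F\ge w\kappa>0$ on $\mathbb D$.

At $(e_2,h')$, as $\delta\to0$, the losses $F_1,\dots,F_4$ tend to zero and $F_5$ stays bounded. Choosing first $w$ and then $\delta$ small gives $\widehat F(e_2)<\kappa/5$. ∎

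### Proof of Theorem 6

We again reduce from positive 1-in-3 SAT, with formula length $L$ and $\delta=2^{-L}$. Give each variable two coordinates of $\theta$. Give each variable and each triple its own block number $j\ge1$. Block $j$ uses the times $t_0=2j$ and $t_1=2j+1$, and the window $[t_0,t_0+\delta]\cup[t_1,t_1+\delta]$.

- A variable has four cohorts. Their covariates are supported on its two coordinates and equal the points $x_u$ of Lemma 6, with $(a^*,b^*)=(0,1)$ and $(a',b')=(\log2,3/2)$. Their targets are $-u$.
- A triple has three cohorts, with covariates $0$, $v$, and $2v$. Here $v$ is the indicator vector of the first coordinates of its three variables. Their targets are $-1$, $-e$, and $-e^2$.

Round the nonzero covariate entries to accuracy $\delta$. Uniformly over $h\in\mathcal H$ and $\theta\in[0,1]^d$, a cohort's log-odds of the second interval against the first is
$$a(h)-b(h)e^{x^\top\theta}+O(\delta),\qquad (a(h),b(h))\in[-\log2,\log2]\times[1,2].$$
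Its conditional law on each interval is within $O(\delta)$ of uniform in total variation.

Suppose the formula has a satisfying assignment. Set a variable's two coordinates of $\theta^*$ to $e_1$ if it is true and to $e_2$ if it is false. Let $h^*$ be piecewise linear with integer knots. It equals $2$ at the time $t_1$ of each false variable and $1$ at all other knots. Then $h^*\in\mathcal H$, and every cohort's log-odds is within $O(\delta)$ of its target. As in the proof of Theorem 4, we may run the learner on reference samples that do not depend on the assignment.

Take $\varepsilon=\varepsilon_0/J$, where $J$ is the number of cohorts. If $\widehat F(\theta)\le\varepsilon$, then for some $h\in\mathcal H$ every cohort has loss at most $2\varepsilon_0$. By Pinsker's inequality, all target equations hold up to $O(\sqrt{\varepsilon_0}+\delta)$.

The exact equations of a variable block force its two coordinates to be $e_1$ or $e_2$, by Lemma 6. With $\lambda=e^{v^\top\theta}$, the exact equations of a triple block give
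$$b(\lambda-1)=e-1,\qquad b\lambda(\lambda-1)=e(e-1),$$
and so force $v^\top\theta=1$.

In each block, the unknowns range over a fixed compact set. For small $\varepsilon_0$ and large $L$, each variable's coordinates are therefore within $1/10$ of $e_1$ or $e_2$, and each triple has $|v^\top\theta-1|\le1/10$. Rounding the first coordinates changes each triple's sum by at most $3/10$. Every rounded sum thus equals $1$, and we obtain a satisfying assignment.

We check the assignment before accepting. All constants in this reduction are computable to $O(L)$ bits in polynomial time, so a polynomial-time learner would imply $\mathsf{NP}=\mathsf{RP}$. ∎
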